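\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title{Optimal unbiased estimation of generalized information gains
from a single posterior sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criteria for Bayesian experimental design, such as the expected information gain, average a nonlinear functional of the posterior over the data. When the data are simulated, the parameter that generated them is one exact posterior sample. We determine what such samples are worth. Given $k\geq 1$ of them, together with prior samples and a likelihood with no known bound, we find the optimal range and the minimax variance of unbiased estimation for every functional that is a uniform limit of polynomials. A bounded unbiased estimator exists if and only if the functional has finite sensitivity $\Gamma$ to contamination. One sample then suffices, and the minimax variance is asymptotic to $\Gamma^2/k^2$. Both optima are approached by a multilevel estimator whose level is chosen by the posterior samples. We also show that $k$ posterior samples can be turned into $r>k$ independent ones, exactly, with signed weights of total size $2r/k-1$, and that this constant is optimal. None of these results needs a moment condition on the likelihood ratio. The same construction gives unbiased estimators of all moments of the information gain.
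\\
\textbf{Keywords:} expected information gain, Bayesian experimental design, multilevel Monte Carlo, unbiased estimation, Bernoulli factory
\end{abstract}

\section{Introduction}
Bayesian experimental design ranks experiments by how much they are expected to reveal about an unknown parameter $\theta$. Let $\pi$ be the prior, $p(y\,|\,\theta)$ the likelihood, $p(y)$ the marginal density of the data $Y$, and $\mu_Y$ the posterior. Lindley's criterion \cite{L56} is the \emph{expected information gain} $U=\EE[D(Y)]$, where
\begin{equation}\label{eq:gain}
 D(Y)=\KL(\mu_Y\,\|\,\pi)=\EE[P\,|\,Y],\qquad P=\log\frac{p(Y\,|\,\theta)}{p(Y)}.
\end{equation}
Entropy is not the only way to measure uncertainty \cite{D62}. If $h(\theta)$ is a quantity of interest with posterior law $\nu_Y$, other choices lead, up to a sign and a constant, to a \emph{generalized information gain}
\[ U_\Phi=\EE[\Phi(\nu_Y)] \]
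for a nonlinear functional $\Phi$. Taking $\Phi$ to be the variance gives Bayesian A-optimality. Taking it to be the best expected utility in a decision problem gives the expected value of sample information.

A typical data model is
\begin{equation}\label{eq:model}
 Y=g(\theta)+\epsilon
\end{equation}
with independent noise $\epsilon$. Here one can sample the prior, simulate data and evaluate the likelihood, but sampling the posterior is difficult. There is one exception: the value of $\theta$ used to simulate $Y$ is an exact sample from $\mu_Y$. In the multilevel Monte Carlo (MLMC) estimator of $U$ due to Goda, Hironaka and Iwamoto \cite{GHI20}, the likelihood of this sample cancels from every correction term, and the corrections are controlled through moments of the likelihood ratio. This suggests a question. \emph{If that one sample is put to use, which functionals of the posterior can be estimated without bias, whatever the likelihood, and how well?}

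We answer this question for any number $k$ of posterior samples. Section~\ref{sec:nmc} reviews earlier work. In Section~\ref{sec:main} we construct a multilevel estimator whose levels are heights at which the likelihood is clipped. The posterior samples select a level with the right probability, although that probability is unknown. Our main result, Theorem~\ref{thm:main}, gives formulas for the optimal range and the minimax variance of unbiased estimation, and shows that this estimator approaches both. For polynomial functionals the construction reduces to an explicit and optimal way of replicating posterior samples (Theorem~\ref{thm:replica}). A variant handles all moments of $D(Y)$ (Theorem~\ref{thm:moments}). Section~\ref{sec:examples} gives examples, including the pharmacokinetic model of \cite{GHI20}, and Section~\ref{sec:conclusion} lists open problems.

\section{Nested and multilevel Monte Carlo}\label{sec:nmc}
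Nested Monte Carlo replaces $p(Y)$ in \eqref{eq:gain} by an average over prior samples. It is biased, and costs $O(\varepsilon^{-3})$ for a root-mean-square error $\varepsilon$ \cite{R03}. Goda et al.\ \cite{GHI20} lowered this to $O(\varepsilon^{-2})$ with an antithetic form of MLMC \cite{G08}. Besides a logarithmic moment, they assume that
\begin{equation}\label{eq:kappa}
 \kappa_p:=\iint\left(\frac{p(y\,|\,\theta)}{p(y)}\right)^p\pi(d\theta)\,p(y)\,dy=\EE[e^{(p-1)P}]
\end{equation}
is finite for some $p>2$. MLMC has also been applied to the expected value of sample information \cite{HGGT20}. Randomizing the level \cite{RG15} removes the bias \cite{GHKF22,SC21}, as do randomly truncated Taylor series \cite{CCS24} and coupled Markov chains \cite{DJKW24}. The variance bounds for these methods depend on moments of the importance weights. For normalizing constants estimated from proposal samples, Block and Shetty \cite{BS26} characterize the unavoidable dependence on the tails of the weights.

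The generating parameter has been used before as an exact posterior sample, to obtain one-sided bounds on $\log p(Y)$ and on $U$ \cite{GGA15,FJOTR20,SCM22}. Those estimators are biased.

Two classical results mark the extremes of our problem. From $k$ samples of an arbitrary law and nothing else, only polynomial functionals of degree at most $k$ have unbiased estimators \cite{H46}. From an unlimited supply of coin flips, Keane and O'Brien \cite{KO94} obtain bounded unbiased estimators of continuous functions of the success probability; see \cite{JT15} for sign constraints with real-valued inputs. Our setting lies between these two, and we know of no earlier characterization for it.

\section{Multilevel estimation from posterior samples}\label{sec:main}
\subsection{Basic setting}
Fix a measurable map $h:\Theta\to\cX$ between standard Borel spaces, and let $\cP$ be the set of probability measures on $\cX$. A \emph{polynomial} is a functional $\nu\mapsto\int\phi\,d\nu^{\otimes r}$ on $\cP$ with a bounded measurable kernel $\phi$. We call $\Phi:\cP\to\RR$ \emph{regular} if it is a uniform limit of polynomials. Regular functionals are bounded and continuous in total variation. By the Weierstrass theorem, they include all continuous functions of finitely many means of bounded functions.

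We condition on $Y=y$ until Section~\ref{sec:cost}. An \emph{inner problem} is a probability measure $\pi$ on $\Theta$ together with a measurable function $W:\Theta\to[0,\infty)$, standing for $p(y\,|\,\cdot)$, such that $z=\int W\,d\pi\in(0,\infty)$. Its posterior is $\mu=W\pi/z$, and its \emph{target} $\nu$ is the law of $h$ under $\mu$.

A \emph{$k$-sample algorithm} receives independent $\theta_1,\ldots,\theta_k\sim\mu$. It may draw from $\pi$, evaluate $W$ and $h$ at adaptively chosen points, and use auxiliary randomness. It must halt almost surely in every inner problem. It is \emph{unbiased} if, in every inner problem, its output $T$ is integrable and $\EE[T]=\Phi(\nu)$. For $k=1$, averaging such outputs over simulated pairs $(\theta,Y)$ estimates $U_\Phi$.

Our answer involves three numbers that depend only on $\Phi$ and $k$. Let $a_k$ and $b_k$ be the infimum and the supremum of
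\begin{equation}\label{eq:quotient}
 \frac{\Phi(t\nu+(1-t)\rho)-t^k\Phi(\nu)}{1-t^k}
 \qquad\text{over }\nu,\rho\in\cP,\ 0\leq t<1.
\end{equation}
A \emph{chain} consists of numbers $0<s_0<\cdots<s_n\leq1$ and laws $\nu_0,\ldots,\nu_n\in\cP$ with $s_{j-1}\nu_{j-1}\leq s_j\nu_j$. Equivalently, $\nu_j=t_j\nu_{j-1}+(1-t_j)\rho_j$ with $t_j=s_{j-1}/s_j$ and some $\rho_j\in\cP$. Put
\begin{equation}\label{eq:vk}
 v_k=\sup_{\text{chains}}\ \sum_{j=1}^n\frac{(\Phi(\nu_j)-\Phi(\nu_{j-1}))^2}{s_{j-1}^{-k}-s_j^{-k}}.
\end{equation}
Adding a constant to $\Phi$ shifts $a_k$ and $b_k$ by that constant and leaves $v_k$ unchanged. In constructing an estimator we may therefore assume $a_k\leq0\leq b_k$.

\subsection{Multilevel estimator based on clipping}
For $c>0$ define
\[ A(c)=\int\min(W,c)\,d\pi,\qquad \mu_c=\frac{\min(W,c)\,\pi}{A(c)}. \]
The function $A$ is positive and concave, with $A'(c)=\pi(W>c)$ almost everywhere. It increases from $0$ to $z$, strictly so while $A<z$. Also $\mu_c\to\mu$ in total variation as $c\to\infty$.

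The clipped posterior $\mu_c$ can be sampled by rejection. A \emph{run at height $c$} draws $X\sim\pi$ and a uniform $R\in(0,1)$ repeatedly until $Rc<W(X)$. The last draw $X$ has law $\mu_c$, and the number $N$ of draws is geometric with mean $c/A(c)$.

Clipping is a familiar way of trading variance for bias \cite{I08}. To remove the bias we clip at a random height, built from the auxiliary variable of slice sampling \cite{N03}. With independent uniforms $R_1,\ldots,R_k$, let
\begin{equation}\label{eq:C}
 C=\max_{1\leq i\leq k}R_iW(\theta_i),
\end{equation}
and let $\theta^*$ be the sample attaining the maximum. Each pair $(\theta_i,R_iW(\theta_i))$ has law
\begin{equation}\label{eq:graph}
 z^{-1}\mathbf{1}\{0<c<W(\theta)\}\,\pi(d\theta)\,dc.
\end{equation}
Hence
\begin{equation}\label{eq:cdf}
 \PP(C\leq c)=(A(c)/z)^k,
\end{equation}
and given $C=c$ the point $\theta^*$ has law $\pi(\cdot\,|\,W>c)$.

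For $\ell\geq0$ let $s_\ell=A(2^\ell)/z$, let $\nu_\ell$ be the law of $h$ under $\mu_{2^\ell}$, and write $\Phi_\ell=\Phi(\nu_\ell)$. Set $s_{-1}=\Phi_{-1}=0$. Since $s_\ell\to1$ and $\Phi_\ell\to\Phi(\nu)$, we have the telescoping sum
\begin{equation}\label{eq:tele}
 \Phi(\nu)=\sum_{\ell=0}^\infty\left(s_\ell^k\Phi_\ell-s_{\ell-1}^k\Phi_{\ell-1}\right).
\end{equation}
Every term contains the unknown factor $z^{-k}$. By \eqref{eq:cdf}, so does the law of $J_0=\min\{\ell\geq0:C\leq2^\ell\}$, because $\PP(J_0\leq\ell)=s_\ell^k$. The factor therefore cancels in a single-term estimator \cite{RG15} with level $J_0$.

We perturb this level slightly to keep denominators away from zero. Fix $\delta\in(0,1)$, and put $Q_{-1}=0$ and $Q_\ell=1-\delta2^{-\ell}$ for $\ell\geq0$. Let $J_1$ be independent with $\PP(J_1\leq\ell)=Q_\ell$, and let $J=\max(J_0,J_1)$. Then
\begin{equation}\label{eq:probs}
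 q_\ell:=\PP(J=\ell)=Q_\ell s_\ell^k-Q_{\ell-1}s_{\ell-1}^k\geq(1-\delta)p_\ell,
 \qquad p_\ell:=s_\ell^k-s_{\ell-1}^k.
\end{equation}
With $t_\ell=s_{\ell-1}/s_\ell$, the $\ell$-th term of \eqref{eq:tele} divided by $q_\ell$ is
\[ G_\ell=\frac{\Phi_\ell-t_\ell^k\Phi_{\ell-1}}{Q_\ell-t_\ell^kQ_{\ell-1}}. \]

It remains to estimate $G_\ell$ without posterior samples. Call a bounded function $G$ of the inner problem \emph{estimable} if $0$-sample algorithms approximate it with arbitrarily small root-mean-square error, uniformly over inner problems. Projecting the output onto a compact interval containing the range of $G$ does not increase the error. By averaging, the mean of a bounded $0$-sample algorithm is estimable. So is a uniform limit of estimable functions. By uniform continuity, so is a continuous function of finitely many estimable functions, defined on a product of compact intervals containing their ranges.

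Runs at height $2^\ell$ show that every polynomial in $\nu_\ell$ is estimable, and hence so is $\Phi_\ell$. Moreover $t_0=0$, and for $\ell\geq1$ the number $t_\ell$ is the $\mu_{2^\ell}$-mean of $\min(W,2^{\ell-1})/\min(W,2^\ell)\in[0,1]$. The denominator of $G_\ell$ is at least $Q_\ell-Q_{\ell-1}>0$. Thus $G_\ell$ is estimable. The next lemma, which adapts the recursive argument of \cite{KO94}, removes the remaining bias.

\begin{lemma}\label{lem:factory}
Let $G$ be estimable with values in a compact interval $[a,b]$, and let $\delta>0$. There is a $0$-sample algorithm with $\EE[T]=G$, $T\in[a-\delta,b+\delta]$ and $\VV[T]\leq4\delta^2$ in every inner problem.
\end{lemma}

\begin{proof}
Choose an estimator $T^{(0)}\in[a,b]$ of $G$ with root-mean-square error at most $\delta/2$. Then $G^{(1)}=G-\EE[T^{(0)}]$ is estimable and $|G^{(1)}|\leq\delta/2$. Given an estimable $G^{(n)}$ with $|G^{(n)}|\leq\delta2^{-n}$, choose an estimator $T^{(n)}$ of it with $|T^{(n)}|\leq\delta2^{-n}$ and error at most $\delta2^{-n-1}$, and put $G^{(n+1)}=G^{(n)}-\EE[T^{(n)}]$. This gives $G=\sum_{n\geq0}\EE[T^{(n)}]$.

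Draw $M\geq1$ with $\PP(M=n)=2^{-n}$ and return $T=T^{(0)}+2^MT^{(M)}$. Then $\EE[T]=G$ and $|T-T^{(0)}|\leq\delta$, which implies both bounds.
\end{proof}

\begin{algorithm}\label{alg:ml}
Given $\theta_1,\ldots,\theta_k$ and $\delta\in(0,1)$:
\begin{enumerate}
\item compute $C$ by \eqref{eq:C}, draw $J_1$, and set $J=\max(J_0,J_1)$;
\item with fresh randomness, return the estimator of $G_J$ given by Lemma~\ref{lem:factory}, where $[a,b]$ is the smallest closed interval containing the range of that function.
\end{enumerate}
\end{algorithm}

\subsection{Range and variance analysis}
For the lower bounds we take $\Theta=\cX\times[0,1]$ and let $h$ be the first coordinate, so that there is one scalar nuisance parameter. We call this the \emph{product setting}. The following lemma hides posterior mass where an algorithm is unlikely to look, in the manner of Bahadur and Savage \cite{BS56}.

\begin{lemma}\label{lem:hide}
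In the product setting, fix a $k$-sample algorithm, an inner problem with target $\nu$, a law $\rho\in\cP$, and $t,\delta\in(0,1)$. There are a second inner problem with target $t\nu+(1-t)\rho$, and an event $E$ with $\PP(E)\geq1-\delta$ on an extension of the probability space of the first, such that
\[ \PP'(T\in B)\geq t^k\,\PP(T\in B,\ E)\qquad\text{for all measurable }B. \]
Here $\PP$ and $\PP'$ refer to the first and the second problem.
\end{lemma}

\begin{proof}
In the first problem the algorithm meets finitely many points of $\Theta$: its inputs, prior draws, evaluation points, and any points it outputs. For each $i$, the second coordinate of the $i$-th such point has at most countably many atoms. We can therefore choose $u_0$ so that $\Lambda=\cX\times\{u_0\}$ is almost surely never met and $\pi(\Lambda)=0$.

For $\gamma\in(0,1)$ let $\pi'=(1-\gamma)\pi+\gamma\,\rho\otimes\delta_{u_0}$. Let $W'=W$ off $\Lambda$ and $W'=(1-\gamma)(1-t)z/(\gamma t)$ on $\Lambda$. The new posterior is $t\mu+(1-t)\rho\otimes\delta_{u_0}$.

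Couple the two executions by independently retaining each input with probability $t$ and each prior draw with probability $1-\gamma$, replacing the others by draws from $\rho\otimes\delta_{u_0}$. Let $E$ be the event that all prior draws used by the first execution are retained. Their number is finite, so $\PP(E)\to1$ as $\gamma\to0$. Independently of $E$ and of the first execution, all inputs are retained with probability $t^k$. When both events occur, the executions coincide almost surely.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be regular and $k\geq1$.
\begin{enumerate}
\item Suppose that at least one of $a_k,b_k,v_k$ is finite, and let $\eta>0$. For small enough $\delta$, Algorithm~\ref{alg:ml} is unbiased, and in every inner problem
\[ a_k-\eta\leq T\leq b_k+\eta\qquad\text{and}\qquad\VV[T]\leq v_k+\eta. \]
\item In the product setting, suppose that an unbiased $k$-sample algorithm satisfies $a\leq T\leq b$ and $\VV[T]\leq v$ in every inner problem, where the bounds may be infinite. Then $a\leq a_k$, $b\geq b_k$ and $v\geq v_k$.
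\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The measures $s_\ell\nu_\ell$ increase with $\ell$. If $p_\ell>0$, the $\ell$-th term of \eqref{eq:tele} is therefore $p_\ell\Delta_\ell$, where $\Delta_\ell$ is a quotient of the form \eqref{eq:quotient} with $t=t_\ell$. If $p_\ell=0$, the term vanishes and we put $\Delta_\ell=0$. In both cases
\[ \Delta_\ell\in[a_k,b_k],\qquad G_\ell=\frac{p_\ell}{q_\ell}\Delta_\ell. \]
Since $a_k\leq0\leq b_k$, inequality \eqref{eq:probs} and Lemma~\ref{lem:factory} give
\[ \frac{a_k}{1-\delta}-\delta\leq T\leq\frac{b_k}{1-\delta}+\delta. \]

For $\ell\geq1$ with $p_\ell>0$, expanding the squares shows that
\begin{equation}\label{eq:squares}
 p_\ell\Delta_\ell^2=s_\ell^k\Phi_\ell^2-s_{\ell-1}^k\Phi_{\ell-1}^2
 +\frac{(\Phi_\ell-\Phi_{\ell-1})^2}{s_{\ell-1}^{-k}-s_\ell^{-k}},
\end{equation}
while $p_0\Delta_0^2=s_0^k\Phi_0^2$. After repetitions are deleted, each initial segment of $(s_\ell,\nu_\ell)$ is a chain. Summation gives
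\[ \sum_\ell p_\ell\Delta_\ell^2\leq\Phi(\nu)^2+v_k. \]
Thus $\sum_\ell p_\ell|\Delta_\ell|<\infty$ if $v_k$ is finite. The same holds if $a_k$ or $b_k$ is finite, because the convergent series \eqref{eq:tele} then has a summable negative or positive part. Consequently $\EE|T|\leq\sum_\ell p_\ell|\Delta_\ell|+2\delta<\infty$, and $\EE[T]=\sum_\ell q_\ell G_\ell=\Phi(\nu)$. Finally,
\[ \EE[T^2]\leq\sum_\ell\frac{p_\ell^2}{q_\ell}\Delta_\ell^2+4\delta^2
 \leq\frac{\Phi(\nu)^2+v_k}{1-\delta}+4\delta^2. \]
As $\Phi$ is bounded, one choice of $\delta$ serves all inner problems.

\emph{Part 2.} Every $\nu\in\cP$ is a target: take $W=1$ and let $\pi$ be the product of $\nu$ and the uniform law. Suppose that $a$ is finite. Apply Lemma~\ref{lem:hide}, integrate the nonnegative function $T-a$, and let $\delta\to0$. This yields
\[ \Phi(t\nu+(1-t)\rho)-a\geq t^k(\Phi(\nu)-a), \]
which also holds for $t=0$. So every quotient \eqref{eq:quotient} is at least $a$. The argument for $b$ is symmetric.

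Suppose now that $v$ is finite. Consider a law with mean $m'$ that is a mixture, one component having weight $w<1$, mean $m$ and variance $V$. By the law of total variance, its variance is at least
\[ wV+\frac{w}{1-w}(m'-m)^2. \]
In Lemma~\ref{lem:hide}, the second output law has the component $\PP(T\in\cdot\,|\,E)$ with weight $t^k\PP(E)$. As $\delta\to0$, the mean and variance of this component tend to those of the first output law.

Given a chain and $\eta>0$, we can therefore construct successively inner problems with targets $\nu_0,\ldots,\nu_n$ whose output variances $V_j$ satisfy
\[ V_j\geq t_j^kV_{j-1}+\frac{t_j^k}{1-t_j^k}(\Phi(\nu_j)-\Phi(\nu_{j-1}))^2-\eta. \]
Multiply by $s_j^k$ and sum over $j$. Since $v\geq s_n^kV_n$, we find that $v$ is at least the sum in \eqref{eq:vk} minus $n\eta$. Letting $\eta\to0$ gives $v\geq v_k$.
\end{proof}

Thus $v_k$ is exactly the minimax variance of unbiased estimation. To interpret the theorem, define
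\[ \Gamma=\sup_{\nu,\rho\in\cP,\ 0<t<1}\frac{|\Phi(t\nu+(1-t)\rho)-\Phi(\nu)|}{\log(1/t)}. \]
For a smooth function of means, $\Gamma$ is the supremum of the absolute influence function. It is Hampel's gross-error sensitivity \cite{H74}, maximized over $\nu$.

\begin{corollary}\label{cor:gamma}
In the product setting, let $\Phi$ be regular and $k\geq1$. A bounded unbiased $k$-sample algorithm exists if and only if $\Gamma<\infty$. In that case
\[ v_k\leq\Gamma^2/k^2\quad\text{for all }k,\qquad\lim_{k\to\infty}k^2v_k=\Gamma^2. \]
\end{corollary}

\begin{proof}
The quotient \eqref{eq:quotient} equals $\Phi(\nu)+\{\Phi(t\nu+(1-t)\rho)-\Phi(\nu)\}/(1-t^k)$. Now $\Phi$ is bounded, and $1-t^k$ is comparable to $\log(1/t)$ on $[1/2,1)$. Hence $a_k$ and $b_k$ are both finite exactly when $\Gamma$ is, and the first claim follows from Theorem~\ref{thm:main}.

Put $w=t_j^k$. Since $w\log^2w\leq(1-w)^2$, the $j$-th term of \eqref{eq:vk} is at most
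\[ \frac{\Gamma^2}{k^2}\,s_j^k\,\frac{w\log^2w}{1-w}\leq\frac{\Gamma^2}{k^2}(s_j^k-s_{j-1}^k). \]
Summing gives $v_k\leq\Gamma^2/k^2$.

For the limit, let $0\leq\Gamma'<\Gamma$ and write $\nu^\sigma=e^{-\sigma}\nu+(1-e^{-\sigma})\rho$. The map $\sigma\mapsto\Phi(\nu^\sigma)$ is $\Gamma$-Lipschitz. For suitable $\nu,\rho$ it therefore has a derivative of modulus greater than $\Gamma'$ at some $\sigma_0>0$. Fix $n$ and $\tau>0$. For large $k$, use the chain $s_{n-i}=e^{-i\tau/k}$, $\nu_{n-i}=\nu^{\sigma_0-i\tau/k}$, $0\leq i\leq n$. It gives
\[ \liminf_{k\to\infty}k^2v_k\geq\Gamma'^2\sum_{i=0}^{n-1}\frac{\tau^2}{e^{(i+1)\tau}-e^{i\tau}}. \]
The sum tends to $1$ as $n\to\infty$ and then $\tau\to0$.
\end{proof}

\begin{remark}
The first posterior sample is the decisive one. With $k=0$, Lemma~\ref{lem:hide} shows that only constant functionals have bounded unbiased estimators. With $k=1$, every regular functional with $\Gamma<\infty$ has one, and no larger $k$ enlarges this class.
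\end{remark}

\begin{remark}
The lower bounds concern unbiasedness conditional on the data, with no known bound on $W$. A known bound, as for Gaussian noise in \eqref{eq:model}, permits rejection sampling from $\mu$, although the expected cost averaged over $Y$ is then infinite. The proof uses only bounded $W$, so even in that case it applies to algorithms that use only ratios of likelihood values.
\end{remark}

\subsection{Replicating posterior samples}
Algorithm~\ref{alg:ml} halts almost surely, but we have no bound on its expected cost. For polynomials, a much simpler estimator is available.

\begin{algorithm}\label{alg:replica}
Given $\theta_1,\ldots,\theta_k$ and an integer $r$:
\begin{enumerate}
\item compute $C$ and $\theta^*$ by \eqref{eq:C};
\item perform $r$ independent runs at height $C$, obtaining $X=(X_1,\ldots,X_r)$ and counts $N_1,\ldots,N_r$;
\item form $X'$ from $X$ by replacing a uniformly chosen coordinate with $\theta^*$.
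\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:replica}
Let $r>k\geq1$. In every inner problem,
\begin{gather}
 \mu^{\otimes r}=\frac rk\,\Law(X')-\Bigl(\frac rk-1\Bigr)\Law(X),\label{eq:signed}\\
 d_{\rm TV}\bigl(\Law(X'),\mu^{\otimes r}\bigr)\leq\max_{0\leq t\leq1}(t^k-t^r).\label{eq:tv}
\end{gather}
In particular, if $|\phi|\leq1$, then $T_\phi=\frac rk\phi(X')-(\frac rk-1)\phi(X)$ is unbiased for $\int\phi\,d\mu^{\otimes r}$ and $|T_\phi|\leq2r/k-1$. On $\Theta=\{0,1\}\times[0,1]$, no $k$-sample algorithm improves either this bound or \eqref{eq:tv} in the worst case.
\end{theorem}

\begin{proof}
Parametrize heights by $s=A(c)/z\in(0,1)$. Let $K_s$ be the law of $X'$ given $C=c$, and let $M_s=\mu_c^{\otimes r}$. Neither depends on $k$. By \eqref{eq:cdf},
\[ \Law(X')=\int_0^1ks^{k-1}K_s\,ds,\qquad\Law(X)=\int_0^1ks^{k-1}M_s\,ds. \]
Now take $r$ independent points from \eqref{eq:graph}. Given that the greatest height is $c$, the highest point has a uniform index and a location with law $\pi(\cdot\,|\,W>c)$. The other locations are independent with law $\mu_c$. So the vector of locations has conditional law $K_s$. On the other hand, all heights are at most $c$ with probability $s^r$, and on this event the locations have law $M_s$. Therefore
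\begin{equation}\label{eq:mixture}
 s^rM_s=\int_0^sr\sigma^{r-1}K_\sigma\,d\sigma,\qquad
 \mu^{\otimes r}=\int_0^1r\sigma^{r-1}K_\sigma\,d\sigma.
\end{equation}
Substituting for $M_s$ and exchanging the integrals gives
\[ \Law(X)=\frac{rk}{r-k}\int_0^1(\sigma^{k-1}-\sigma^{r-1})K_\sigma\,d\sigma, \]
and \eqref{eq:signed} follows. The laws in \eqref{eq:tv} are mixtures of the same $K_s$, with densities $ks^{k-1}$ and $rs^{r-1}$. These densities cross once, so their total variation distance is $\max_t(t^k-t^r)$.

For optimality, let $\phi=1$ if all $r$ first coordinates are $0$, and $\phi=-1$ otherwise. With $\nu=\delta_0$ and $\rho=\delta_1$, the quotient \eqref{eq:quotient} is $(2t^r-1-t^k)/(1-t^k)$. It tends to $-(2r/k-1)$ as $t\to1$, and Theorem~\ref{thm:main} applies.

Finally, apply the construction of Lemma~\ref{lem:hide} to an algorithm that outputs $r$ points. In the second problem they all avoid $\Lambda$ with probability at least $(1-\delta)t^k$. Independent posterior samples do so with probability $t^r$. Let $\delta\to0$.
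\end{proof}

For example, take $k=1$, $r=2$ and a bounded real $h$. Averaging over the replaced coordinate gives
\[ \VV_\mu[h]=\EE\bigl[(h(\theta_1)-h(X_1))(h(\theta_1)-h(X_2))\bigr]. \]
Without signed weights, one sample can be turned into two with total variation error $1/4$, and no less in the worst case.

\begin{remark}
The proof reduces the problem to $k$ uniform observations on $(0,z)$. In that model $f(m)+mf'(m)/k$, with $m$ the largest observation, is the classical unbiased estimator of $f(z)$ \cite{T59}. Inequality \eqref{eq:tv} is a form of sample amplification \cite{AGSV20}, here with access to an unnormalized density. Copying with signed weights has also been studied for quantum states \cite{PFBC24}.
\end{remark}

\subsection{Moments of the information gain}
The information gain $D=\KL(\mu\,\|\,\pi)$ is unbounded, so Theorem~\ref{thm:main} does not cover it. Its higher moments enter risk-aware design, where Shen and Huan \cite{SH26} estimate the second moment by nested Monte Carlo. The runs of Algorithm~\ref{alg:replica} give unbiased estimators of all of them. Let $k=1$, so that $P=\log(W(\theta_1)/z)$, and set
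\[ H_j=\sum_{i=1}^{N_j-1}\frac1i,\qquad
 B_j=\min\Bigl(\frac{W(X_j)}{C},1\Bigr),\qquad\hat D_j=H_j+\log B_j. \]
The harmonic sums come from inverse binomial sampling \cite{D59,OAM20}.

\begin{theorem}\label{thm:moments}
For an integer $r\geq1$ let $T_r=(rH_1-(r-1)\hat D_1)\prod_{j=2}^r\hat D_j$. For each $q\geq1$ there is a constant $K$, depending only on $r$ and $q$, such that $\EE|T_r|^q\leq K(1+\EE|P|^{rq})$. If $\EE|P|^r<\infty$, then $\EE[T_r]=D^r$.
\end{theorem}

\begin{proof}
Put $L_c=\log(c/A(c))$ and $D_c=\KL(\mu_c\,\|\,\pi)$. Then $0\leq D_c\leq L_c$, and $L_c$ is nondecreasing because $A$ is concave. Given $C=c$, we have $H_j\leq1+\log N_j$ and $\EE[N_j]=e^{L_c}$. Thus, for $x\geq0$,
\[ \PP(H_j>L_c+1+x\,|\,C=c)\leq e^{-x},\qquad\PP(-\log B_j>L_c+x\,|\,C=c)\leq e^{-x}. \]
The first bound is Markov's inequality. The second holds because $d\mu_c/d\pi<e^{-x}$ on the set in question. The runs are conditionally independent, so $\EE[|T_r|^q\,|\,C]$ is at most a constant times $(1+L_C)^{rq}$. The variable $S=A(C)/z$ is uniform, and
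\begin{equation}\label{eq:LP}
 e^{L_C}S=e^PR_1.
\end{equation}
Hence $L_C\leq|P|+\log(1/S)$, which proves the moment bound.

Given $C=c$, the mean of $H_j$ is $\sum_{i\geq1}(1-e^{-L_c})^i/i=L_c$, and so the mean of $\hat D_j$ is $D_c$. The function
\[ A(c)D_c=\int\min(W,c)\log\min(W,c)\,d\pi-A(c)\log A(c) \]
is locally Lipschitz on $(0,\infty)$, with derivative $A'(c)L_c$ almost everywhere. Therefore
\[ \frac{d}{dc}\bigl(A(c)D_c^r\bigr)=A'(c)\bigl(rL_c-(r-1)D_c\bigr)D_c^{r-1}
 =A'(c)\,\EE[T_r\,|\,C=c]. \]
Now $A(c)D_c^r\to0$ as $c\to0$, and $A(c)D_c^r\to zD^r$ as $c\to\infty$ by monotone convergence. Since $C$ has density $A'/z$, integration gives $\EE[T_r]=D^r$.
\end{proof}

\subsection{Controlling the cost}\label{sec:cost}
Let $k=1$, and let expectations now include $Y$. Let $T$ be $T_\phi$ or $T_r$, and put $N=N_1+\cdots+N_r$. To limit the number of likelihood evaluations, draw an independent $M$ with $\PP(M\geq n)=n^{-1/2}$, stop after at most $M$ draws, and return
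\[ \tilde T=\sqrt N\,T\,\mathbf{1}\{N\leq M\}. \]

\begin{corollary}\label{cor:cost}
Suppose that $\kappa_p<\infty$ for some $p>3/2$. In the case of $T_\phi$, allow $\phi$ to be unbounded, but suppose that $\EE\int|\phi|^q\,d\mu_Y^{\otimes r}<\infty$ for all $q$. Then $\tilde T$ has finite variance and finite expected cost. Its mean is $\EE\int\phi\,d\mu_Y^{\otimes r}$ or $\EE[D(Y)^r]$, respectively, so these quantities can be estimated at expected cost $O(\varepsilon^{-2})$.
\end{corollary}

\begin{proof}
We first show that $T$ has all moments. For $T_r$ this follows from Theorem~\ref{thm:moments}, since $\kappa_p<\infty$ and $\EE[e^{-P}]\leq1$. For $T_\phi$, H\"older's inequality and \eqref{eq:mixture} give, for $f\geq0$,
\[ \EE[f(X')\,|\,Y]\leq\Bigl(\int f^{r+1}d\mu_Y^{\otimes r}\Bigr)^{1/(r+1)}
 \Bigl(\int_0^1(rs^{r-1})^{-1/r}ds\Bigr)^{r/(r+1)}. \]
The last integral is finite, and $\Law(X)\leq\frac r{r-1}\Law(X')$ by \eqref{eq:signed}.

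We may assume $\lambda=p-1\in(1/2,1]$. Given $Y$, both $L_C$ and $S$ are nondecreasing in $C$. Chebyshev's association inequality and \eqref{eq:LP} give
\[ \EE[e^{\lambda L_C}\,|\,Y]\,\EE[S^\lambda]\leq\EE[e^{\lambda P}\,|\,Y]\,\EE[R_1^\lambda]. \]
As $S$ and $R_1$ are both uniform, Jensen's inequality yields $\EE[N^\lambda]\leq r^\lambda\EE[e^{\lambda L_C}]\leq r^\lambda\kappa_p$. Finally, $\EE[\tilde T]=\EE[T]$, $\EE[\min(N,M)]\leq2\EE[\sqrt N]$, and $\EE[\tilde T^2]=\EE[\sqrt N\,T^2]$, which is finite by H\"older's inequality.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:replica} allow importance sampling. Replace $\pi$ by a proposal $\pi_y\gg\pi$ and $W$ by $W\,d\pi/d\pi_y$, which leaves $\mu$ unchanged. The proposal must depend on $y$ alone. The Laplace proposal of \cite{GHI20}, which is computed from the generating parameter, would have to be modified accordingly.
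\end{remark}

\section{Examples}\label{sec:examples}
The following examples are analytic; we report no numerical experiments.

\subsection{Simple test cases}
\emph{Value of sample information.} Let $\Phi(\nu)=\max_i\int u_i\,d\nu$ for finitely many utilities $u_i:\cX\to[0,1]$. Then
\[ 0\leq\Phi(t\nu+(1-t)\rho)-t\Phi(\nu)\leq1-t, \]
so $[a_1,b_1]\subseteq[0,1]$. The generating parameter thus yields an unbiased estimator of the best posterior expected utility with values in $[-\eta,1+\eta]$. This needs no condition on the likelihood or on ties between decisions.

\emph{Posterior probability.} Let $\cX=\{0,1\}$ and $x=\nu(\{1\})$. For $\Phi=x$ we have $\Gamma=1$. The minimax variance is asymptotic to $1/k^2$, whereas the sample mean has worst-case variance $1/(4k)$.

\emph{Posterior entropy.} For $\Phi=-x\log x-(1-x)\log(1-x)$, taking $\nu=\delta_0$ and $\rho=\delta_1$ gives $\Gamma=\infty$. No $k$ admits a bounded unbiased estimator. Nevertheless $v_1\leq4$. To see this, regard $s\Phi(\nu)$ as a function of the masses $(m_0,m_1)$ of $s\nu$. For $s\leq1$ its partial derivatives are $\log(s/m_i)\in[0,\log(1/m_i)]$. Apply Jensen's inequality along the polygonal path from the origin through a chain. This bounds $\sum_jp_j\Delta_j^2$ by $2\int_0^1\log^2m\,dm=4$, and \eqref{eq:squares} gives the claim.

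\emph{Posterior standard deviation.} For $\Phi=\sqrt{x(1-x)}$, use the chain $s_j\nu_j=\frac12\delta_0+m_j\delta_1$ with $m_j=2^{j-n-3}$. Each numerator and each denominator in \eqref{eq:vk} is comparable to $m_j$, with constants depending only on $k$. The sum grows linearly in $n$, so $v_k=\infty$. No fixed number of posterior samples gives an unbiased estimator with uniformly bounded variance.

\subsection{Pharmacokinetic model}
In the pharmacokinetic example of \cite{GHI20}, the parameter $\theta=(k_a,k_e,V)$ has independent log-normal components. The data follow \eqref{eq:model} in $\RR^{15}$ with Gaussian noise, and the coordinate of $g$ at sampling time $t>0$ is
\[ g_t(\theta)=\frac{400}{V}\,\frac{k_a}{k_e-k_a}\left(e^{-k_et}-e^{-k_at}\right). \]
We show that $\kappa_p$ is finite for $1<p<2$ and infinite for $p>2$.

Since $|g_t|\leq400k_at/V$, the data have all moments. Let $B$ bound the noise density and let $0<\lambda<1$. By H\"older's inequality,
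\[ \kappa_{1+\lambda}\leq B^\lambda\int p(y)^{1-\lambda}dy
 \leq B^\lambda\bigl(\EE(1+|Y|)^m\bigr)^{1-\lambda}
 \Bigl(\int(1+|y|)^{-m(1-\lambda)/\lambda}dy\Bigr)^\lambda, \]
which is finite for large $m$.

Next, let $F(x)=\PP(|g_t(\theta)|>x)$ and let $Y_t$ be the corresponding observation. The independent factor $1/V$ gives $F(x)\geq e^{-K\log^2x}$ for some $K$ and all large $x$. Hence $\PP(|Y_t|>x)\leq2F(x/2)$ for large $x$. If $\kappa_p<\infty$, symmetry of the noise and H\"older's inequality give
\[ \tfrac12F(x)\leq\PP(|g_t(\theta)|>x,\ |Y_t|>x)
 \leq\kappa_p^{1/p}\bigl(F(x)\,\PP(|Y_t|>x)\bigr)^{1-1/p}. \]
Thus $F(x)\leq K'F(x/2)^{p-1}$ for large $x$. For $p>2$, iteration makes $-\log F(2^n)$ grow exponentially in $n$, contradicting the lower bound on $F$.

So with inner samples from the prior, this model violates the hypothesis of \cite[Theorem~2]{GHI20}, while Corollary~\ref{cor:cost} applies. Every moment of the information gain, and the expected posterior covariance of $\theta$, can be estimated without bias at cost $O(\varepsilon^{-2})$. The constants may be large without importance sampling.

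\section{Conclusion}\label{sec:conclusion}
We have determined the optimal range and the minimax variance of unbiased estimation of a regular posterior functional from $k$ exact posterior samples. The single sample that comes with simulated data already gives a bounded unbiased estimator of every such functional with finite sensitivity to contamination. For polynomials and for moments of the information gain, the estimators are explicit and need only rejection runs at one random height.

Three questions remain open:
\begin{itemize}
\item For which functionals can one take $\eta=0$ in Theorem~\ref{thm:main}?
\item What is the least expected cost at which a given range or variance can be reached for a nonsmooth functional?
\item Can exactness be preserved when the importance distribution depends on the generating parameter?
\end{itemize}

\end{document}
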